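# ERASING AND PRESERVING STEPWISE ERRORS: THE SHARP RANGE OF THE MIRROR GAP IN DISCRETE DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A discrete diffusion sampler updates its coordinates independently, so it makes errors even when its denoiser is exact. The sum of these *stepwise errors* bounds the **Mirror Gap**, the KL divergence between the state distributions of training and inference. Recent work shows that two data distributions can share all their stepwise errors and still have slightly different gaps. We determine how different the gaps can be, for every finite-state coordinatewise corruption schedule. The gap lies between the sum of the errors at **locked** steps, which a one-token criterion identifies, and the sum of all errors so far. Conversely, prescribe any positive errors at the steps where an error is possible, and any gap strictly between these two sums. Then some full-support distribution has *exactly* those errors and that gap. In masked and uniform diffusion, no step is locked after the first update. The same errors are therefore compatible with a gap arbitrarily close to zero and with a gap arbitrarily close to the pathwise bound, at all later times simultaneously.

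## 1 INTRODUCTION

Discrete diffusion models generate a sequence by undoing a corruption process, many coordinates at a time (Austin et al., 2021; Campbell et al., 2022). Each parallel update discards the dependence between the coordinates it changes. Convergence analyses measure this loss at each step and add the results, obtaining a **pathwise bound** on the error of the output (Park et al., 2025; Li & Cai, 2025).

Anonymous (2027) call the discrepancy between forward and reverse state distributions the **Mirror Gap**, and prove a dichotomy for its KL form. At a given time, either the gap always equals the pathwise bound, or two distributions have identical stepwise errors and different gaps. Their pair consists of two nearby points on a curve of weakly dependent distributions. The argument does not let one choose the errors, and it gives no lower bound on the difference between the gaps. It leaves room for the errors to determine the gap within a constant factor, or for early errors always to decay by a fixed fraction. We therefore ask:

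> *Given every stepwise error of an exact-denoiser sampler, which values can the Mirror Gap take?*

We answer this question for the same class of corruption schedules, up to the two endpoints of an interval. The upper endpoint is the pathwise bound. The lower endpoint counts only **locked** steps, whose one-token posteriors can be read off the current state. Every value in between occurs, for every error profile that is positive wherever an error is possible. The earlier dichotomy is the statement that this interval either is or is not a single point.

The proof rests on two constructions. One **erases** an error, by giving the sampler a cheap alternative path to the correct states. The other **preserves** an error until generation ends, by making such alternatives expensive. A fixed-point argument combines them to meet the prescribed values exactly.

## 2 DISCRETE DIFFUSION

### 2.1 Forward Corruption

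Let $q$ be a full-support distribution on $\mathcal V^L$, where $2\le|\mathcal V|<\infty$. We number the grid times in sampling order and call them **levels**, so that level $0$ is the noisiest and level $T$ is clean. A **corruption schedule** is a fixed sequence of finite-state Markov kernels
$$X=Z_T\to Z_{T-1}\to\cdots\to Z_0,$$
applied independently to each coordinate. We write $\mathbf z_k$ for the whole sequence at level $k$, $Q_k$ for its law, and $\mathbf Q$ for the path law. Corruption may be incomplete, so $Q_0$ may depend on $q$.

### 2.2 Reverse Sampling

Step $j$ moves from level $j-1$ to level $j$. Let $q_j(\cdot\mid\mathbf z_{j-1})$ be its exact reverse kernel, with coordinate marginals $q_j^\ell$. The **oracle ancestral sampler** starts from $Q_0$ and applies the kernels $p_j=\prod_\ell q_j^\ell$. Its marginals are $P_k$ and its path law is $\mathbf P$. The stepwise errors and Mirror Gaps, in total nats, are
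$$\mathcal E_j=\mathbb E_{Q_{j-1}}D_{\rm KL}(q_j\|p_j),\qquad \mathrm{MG}_k=D_{\rm KL}(Q_k\|P_k).$$
We call $(\mathcal E_1,\dots,\mathcal E_T)$ the **error profile**. The chain rule and data processing give
$$\mathrm{MG}_k\le \mathrm{MG}_{k-1}+\mathcal E_k,\qquad\text{and hence}\qquad \mathrm{MG}_k\le\sum_{j\le k}\mathcal E_j. \tag{1}$$

## 3 THE RANGE OF THE MIRROR GAP

### 3.1 Active and Locked Steps

Let $\mu$ be the path law of a single token with uniform clean law $\eta$, and let $\nu_i=\mathrm{Law}_\mu(X\mid Z_i)$ be its posterior. Step $j$ is **active** if $\nu_j\ne\nu_{j-1}$ with positive probability. A step $j\le k$ is **locked at level $k$** if both $\nu_{j-1}$ and $\nu_j$ are almost surely functions of $Z_k$. We write $J_k$ for the set of these steps.

For masked and uniform noise, all steps are active, $J_1=\{1\}$, and $J_k=\varnothing$ for $k\ge2$. Intermediate cases also occur. Suppose step 1 reveals which of several classes a token belongs to, step 2 reveals the token with probability $1/2$, and step 3 reveals it surely. If the classes are not all singletons, then $J_3=\{1\}$.

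### 3.2 From Stepwise Errors to an Interval

**Theorem 1 (informal).** *For every corruption schedule,*
$$\sum_{j\in J_k}\mathcal E_j\ \le\ \mathrm{MG}_k\ \le\ \sum_{j\le k}\mathcal E_j. \tag{2}$$
*For any prescribed positive errors at the active steps, every value strictly between these bounds is the Mirror Gap of a full-support distribution with exactly those errors.*

*Proof sketch.* The likelihood ratios of locked steps are functions of the current state, which gives the lower bound. For each active step, we build two distributions whose error is concentrated at that step, one approaching each bound. Errors and gaps add over independent blocks, and Brouwer's theorem removes the approximation error. Appendix A contains the formal statement and the full proof. □

For masked and uniform noise we can also prescribe a whole trajectory. Given $a_j>0$ and $\lambda_j\in(0,1)$, one distribution satisfies
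$$\mathcal E_j=a_j\quad(1\le j\le T),\qquad \mathrm{MG}_k=\sum_{j\le k}\lambda_ja_j\quad(2\le k\le T). \tag{3}$$
Under these noises, every full-support distribution with dependent coordinates has a positive profile (Corollary 1). Thus *each* such distribution shares its errors with distributions, on longer sequences, near both ends of the interval.

## 4 ERASING A STEPWISE ERROR

This section and the next give the intuition for the constructions.

**A rare component.** Take a block of $r$ uniform tokens and bias all of them with probability $\epsilon=e^{-rR}$. The evidence for the bias grows as the noise decreases, and the posterior switches from nearly $0$ to nearly $1$ once the evidence exceeds $rR$. Almost all of the error falls on the step where this happens. We select that step by choosing $R$.

**A cheap detour.** Put $R$ within $\delta$ of the typical per-token evidence at one end of the step. If the state at level $k$ does not determine this evidence, a slightly unusual path to the same state crosses the threshold. The sampler detects the bias along that path and follows it afterwards. The resulting gap is $O(\epsilon r\delta^2)$, while the stepwise error is at least of order $\epsilon r\delta$.

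## 5 PRESERVING A STEPWISE ERROR

**A flag and its gates.** To preserve an early error, we must close these detours without creating later errors. We hide one biased block among exponentially many uniform blocks. This group, the **flag**, carries the error. We then add several **gates**, built in the same way from longer blocks. A gate is only just decodable at the chosen step, so it adds negligible error. However, its biased block is very unlikely to be completed unless the sampler commits to it immediately.

**Decoys.** We add rare **decoy** components, each with a slightly weaker flag and one empty gate. They contribute almost nothing to the error profile. When the sampler's flag falls short, they keep the posterior from committing to some gate. With many gates, overcoming this doubt is as unlikely as producing a full-strength flag by chance, and the cost of that event is the original error.

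## 6 RELATED WORK

**Pathwise analyses.** Park et al. (2025) and Li & Cai (2025) control sampling error through accumulated stepwise errors. Chen et al. (2025) and Lavenant & Zanella (2025) express the schedule-averaged error of masked diffusion through an information profile of the data. Theorem 1 concerns the passage from such quantities to the state marginals.

**Errors of state marginals.** The closest work is Anonymous (2027). We reuse their posterior-measurability calculation, their martingale of a generic token statistic, and their idea of combining independent blocks. Our constructions replace their local perturbation argument. Webb et al. (2026) and Bansal et al. (2026) show that errors add exactly under deterministic reveal rules. Webb et al. leave open cancellation across reveal paths, as well as a quantitative output bound for uniform-state samplers. For ancestral sampling, (3) rules out any positive lower bound that depends only on the errors and the schedule. Amin et al. (2026) isolate the benefit of mixing over reveal paths and study its dependence on temperature. Wu (2026) separates the numbers of rounds needed under schedule-averaged and output KL for balanced strings and related targets. We instead fix the schedule and the errors, and vary the data.

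**Threshold constructions.** Our estimates for hidden blocks are soft-covering arguments (Wyner, 1975; Hayashi, 2006). Abrupt selection of a mixture component is studied under the name of critical windows (Li & Chen, 2024), and Xun & Price (2026) use decoding thresholds of random codes for query lower bounds in diffusion sampling.

## 7 DISCUSSION

Without further information about the data, neither inequality in (2) can be improved at any profile that is positive on the active steps. This includes improvements that are nonlinear or use the errors of later steps. Taking independent copies of our examples keeps the per-coordinate errors fixed and makes the difference in gaps linear in the length.

The constructions need long sequences, with small errors per coordinate. They do not exclude sharper bounds that also use $L$ or structural assumptions on the data. We do not decide whether the endpoints of a nondegenerate interval are attained. Finally, (3) gives a full-dimensional family of trajectories $(\mathrm{MG}_2,\dots,\mathrm{MG}_T)$, but the set of all possible trajectories remains open.

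## A WHAT STEPWISE ERRORS DETERMINE

### A.1 Statement and Universal Bounds

**Setting.** Fix a corruption schedule as in Section 2. All conditionals are taken at reachable states. For $a\in\mathbb R^T$ and $\lambda\in[0,1]$, put
$$g_k(a,\lambda)=(1-\lambda)\sum_{j\in J_k}a_j+\lambda\sum_{j\le k}a_j.$$

**Theorem 1 (Formal statement).** *The following hold.*

1. **Universal bounds.** *For every length and every full-support data distribution, $\mathcal E_j=0$ at inactive steps, and (2) holds for all $1\le k\le T$.*
2. **Exact attainment.** *Let $a_j>0$ at active steps and $a_j=0$ otherwise, and let $0<\tau<1/2$. There is $L_0$ such that, for all $L\ge L_0$, $1\le k\le T$ and $\lambda\in[\tau,1-\tau]$, some full-support distribution on $\mathcal V^L$ satisfies*
$$(\mathcal E_1,\dots,\mathcal E_T)=a,\qquad \mathrm{MG}_k=g_k(a,\lambda),\qquad \max_i|\mathrm{MG}_i-g_i(a,\lambda)|\le\tau.$$

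This contains Theorem 1 of Anonymous (2027). If every $\nu_i$ with $i<k$ is a function of $Z_k$, the bounds coincide. Otherwise, the step following the last exceptional level is active and not locked, so the interval is nondegenerate. For small $\tau$, the choices $\lambda=\tau$ and $\lambda=1-\tau$ separate all such levels at once. The two laws have the same length, so their per-coordinate errors also agree.

**Proof notation.** Let $\mathbf U=\mu^{\otimes L}$ be the reference path law, with marginals $U_i$ and one-token reverse kernels $\kappa_i$. Put $H_i=dQ_i/dU_i$. We will use the Donsker–Varadhan inequality $D_{\rm KL}(Q\|P)\ge\mathbb E_QS-\log\mathbb E_Pe^S$, valid for every real function $S$ on a finite set.

**Claim A.1.1 (Locked errors survive).** *Part 1 of Theorem 1 holds.*

*Proof.* Write $\nu_i^\ell$ for the reference posterior of coordinate $\ell$. Then $H_i$ is the integral of $H_T$ against $\bigotimes_\ell\nu_i^\ell$. Let $B_{j,\ell}$ be the integral of $H_T$ against $\nu_j^\ell\otimes\bigotimes_{\ell'\ne\ell}\nu_{j-1}^{\ell'}$. By Bayes' rule,
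$$\frac{q_j}{\kappa_j^{\otimes L}}=\frac{H_j}{H_{j-1}},\qquad \frac{p_j}{\kappa_j^{\otimes L}}=\prod_\ell\frac{B_{j,\ell}}{H_{j-1}}. \tag{4}$$
These ratios are positive, so $\mathbf Q$, $\mathbf P$ and $\mathbf U$ have the same support. At an inactive step both ratios equal $1$, giving $\mathcal E_j=0$.

By (4), $S=\sum_{j\in J_k}\log(q_j/p_j)$ is a function of $\mathbf z_k$. The measure $e^S\mathbf P$ is the law of the chain that uses $q_j$ for $j\in J_k$ and $p_j$ otherwise, so $\mathbb E_{P_k}e^S=1$. Hence $\mathrm{MG}_k\ge\mathbb E_{Q_k}S=\sum_{j\in J_k}\mathcal E_j$. The upper bound is (1). □

Taking logarithms and expectations in (4) also gives
$$\mathcal E_j=D_{\rm KL}(Q_j\|U_j)-D_{\rm KL}(Q_{j-1}\|U_{j-1})-\mathbb E_{Q_{j-1}}\sum_\ell D_{\rm KL}(q_j^\ell\|\kappa_j), \tag{5}$$
and therefore
$$\sum_{j\le k}\mathcal E_j\le D_{\rm KL}(Q_k\|U_k). \tag{6}$$

**Tilted tokens.** Choose $v:\mathcal V\to[-1,1]$ with $\mathbb E_\eta v=0$ such that distinct values of the posteriors give $v$ distinct means. Only finitely many hyperplanes of centered functions fail this requirement. For $0<\theta\le1/2$, a token has **tilt** $\theta$ if its clean law is $(1+\theta v)\eta$. An untilted token has law $\eta$. Define
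$$v_i=\mathbb E_\mu[v(X)\mid Z_i],\qquad w_i=1+\theta v_i,\qquad \xi_i=w_i/w_{i-1}-1,$$
$$A_i=\mathbb E_\mu v_i^2,\qquad D_i=\mathbb E_\mu[w_i\log w_i].$$
The $w_i$ form a $\mu$-martingale, and $w_i$ is the density of the tilted path through level $i$. The tilted reverse kernel is $(1+\xi_i)\kappa_i$, with $1+\xi_i\in[1/3,3]$. By strict convexity, $A_i$ and $D_i$ increase strictly at active steps. At inactive steps, $w_i=w_{i-1}$.

For a block of tokens, $W_i$ denotes the product of their $w_i$, and $\Pi$ denotes the block's path law when all its tokens have tilt $\theta$.

Our examples draw a random tilt vector $\omega\in[0,1/2]^L$ and then draw the tokens independently, so they have full support. The row $q_j^\ell$ is the posterior average of the tilted kernels. If $\rho=\Pr(\omega_\ell\ne0\mid\mathbf z_{j-1})$, its density relative to $\kappa_j$ is at least $1/3$ and within $2\rho$ of $1$. Bounding KL by $\chi^2$ gives
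$$\max\{D_{\rm KL}(q_j^\ell\|\kappa_j),\,D_{\rm KL}(\kappa_j\|q_j^\ell)\}\le12\rho^2. \tag{7}$$

**Claim A.1.2 (Decoding removes later errors).** *Let $\hat\omega(\mathbf z_j)\in[0,1/2]^L$ be an estimator of $\omega$. If both vectors always have at most $M$ nonzero entries, then $\mathcal E_i\le(2\log9)M\Pr(\hat\omega\ne\omega)$ for every $i>j$.*

*Proof.* Let $\kappa_i^\omega$ be the product reverse kernel for tilts $\omega$. By the Markov property, $q_i$ is the conditional average of $\kappa_i^\omega$ given $(\mathbf z_j,\mathbf z_{i-1})$. Among product laws, $p_i$ minimizes $D_{\rm KL}(q_i\|\cdot)$. This fact and convexity give
$$\mathcal E_i\le\mathbb E D_{\rm KL}(q_i\|\kappa_i^{\hat\omega})\le\mathbb E D_{\rm KL}(\kappa_i^\omega\|\kappa_i^{\hat\omega}).$$
The last two kernels agree when $\hat\omega=\omega$. Otherwise they differ in at most $2M$ coordinates, each contributing at most $\log9$. □

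**Target directions.** Let $\Phi(q)=(\mathcal E_1,\dots,\mathcal E_T;\mathrm{MG}_1,\dots,\mathrm{MG}_T)$, and let $\|\cdot\|$ be the maximum norm. Call $y\in\mathbb R^{2T}$ **approximable** if, for every $\tau>0$, there are a full-support law $q$ of some length and a number $0<u\le\tau$ with
$$D_{\rm KL}(q\|U_T)\le\tau,\qquad \|\Phi(q)/u-y\|\le\tau.$$
For an active step $j$, let $y_j^-$ and $y_j^+$ both have error $1$ at step $j$ and error $0$ elsewhere. Their gaps at level $k$ are $\mathbf 1\{j\in J_k\}$ and $\mathbf 1\{j\le k\}$, respectively. The next two subsections show that both vectors are approximable. Asymptotics are as $r\to\infty$ with the other parameters fixed, except for explicit expansions in $\delta$ or $\theta$.

### A.2 Errors That Are Erased

**Claim A.2.1 (Approaching the lower bound).** *If $j$ is active and $y_j^-\ne y_j^+$, then $y_j^-$ is approximable.*

*Proof.* Let $k\ge j$ be the first level with $j\notin J_k$. Choose $h\in\{j-1,j\}$ such that $\nu_h$ is not a function of $Z_k$. Fix $\theta=1/2$ and a small $\delta>0$. Set $R=D_{j-1}+\delta$ if $h=j-1$, and $R=D_j-\delta$ if $h=j$. In both cases, $D_{j-1}<R\le D_j-\delta$.

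Take one block of length $r$, tilted with probability $\epsilon=e^{-rR}$ and untilted otherwise. Then $H_i=1-\epsilon+\epsilon W_i$, and the posterior probability of the tilt is $\rho_i=\epsilon W_i/H_i$.

For any fixed laws $\alpha\ll\alpha_0$ on a finite set,
$$D_{\rm KL}\big((1-\epsilon)\alpha_0^{\otimes r}+\epsilon\alpha^{\otimes r}\,\big\|\,\alpha_0^{\otimes r}\big)=\epsilon r\big[(D_{\rm KL}(\alpha\|\alpha_0)-R)_++o(1)\big]. \tag{8}$$
To see this, write the density as $1-\epsilon+\epsilon W$. Its logarithm has mean in $[\log(1-\epsilon),0]$ under $\alpha_0^{\otimes r}$. Under $\alpha^{\otimes r}$, it equals $(\log(\epsilon W))_++O(1)$, and the law of large numbers applies.

*The errors.* By (6) and (8), the errors before step $j$ are $o(\epsilon r)$. By (7), the last term of (5) is at most $12r\,\mathbb E_{\mathbf Q}\rho_{j-1}^2=12r\epsilon\,\mathbb E_\Pi\rho_{j-1}$. This is $o(\epsilon r)$ because $D_{j-1}<R$. Thus
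$$\mathcal E_j=(1+o(1))u,\qquad u=\epsilon r(D_j-R)\ge\epsilon r\delta.$$
Declare the block tilted when $\epsilon W_j>r$. Markov's inequality and $D_j>R$ bound the probability of a mistake by $\epsilon/r+o(\epsilon)$. By Claim A.1.2, all later errors are $o(\epsilon r)$.

*The detour.* Restrict all paths to levels $0,\dots,k$. Put
$$f=\log w_h-\mathbb E_\mu[\log w_h\mid Z_k],\qquad \beta=\mathbb E_\mu[w_kf^2],\qquad t=\frac{R+\delta^2-D_h}{\beta}.$$
Our choices of $h$ and $v$ ensure $\beta>0$, and $t=O(\delta)$. For small $\delta$, the measure $\tilde\mu=(1+tf)w_k\mu$ is a probability law. Since $\mathbb E_\mu[f\mid Z_k]=0$, its marginal at level $k$ is that of a tilted token.

Set $\tilde D_i=\mathbb E_{\tilde\mu}\log w_i=D_i+O(\delta)$. Direct calculation and $\log(1+x)\le x$ give
$$\tilde D_k=D_k,\qquad \tilde D_h=D_h+t\beta=R+\delta^2,\qquad D_{\rm KL}(\tilde\mu\|\mu)\le D_k+t^2\beta.$$
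Let $h_0$ be the first level with $D_{h_0}=D_h$. Every level with $D_i=D_h$ has $w_i=w_h$. For small $\delta$, it follows that $\tilde D_i<R$ when $i<h_0$, and $\tilde D_i>R$ when $i\ge h_0$.

The law $\tilde{\mathbf Q}=(1-\epsilon)\mathbf U+\epsilon\tilde\mu^{\otimes r}$ has marginal $Q_k$ at level $k$. By data processing,
$$\mathrm{MG}_k\le D_{\rm KL}(\tilde{\mathbf Q}\|\mathbf U)-\mathbb E_{\tilde{\mathbf Q}}S,\qquad S=\log\frac{d\mathbf P}{d\mathbf U}=\log H_0+\sum_{i=1}^k\sum_{\ell=1}^r\log(1+\rho_{i-1}\xi_i^\ell). \tag{9}$$
By (8), the first term is at most $\epsilon r(D_k+t^2\beta-R+o(1))$.

We bound the mean of $S$ under each component, using $H_0\ge1-\epsilon$. No $D_i$ equals $R$, so
$$(1-\epsilon)\mathbb E_{\mathbf U}\rho_i^2=\epsilon\,\mathbb E_\Pi[\rho_i(1-\rho_i)]=o(\epsilon).$$
With (7), this gives $\mathbb E_{\mathbf U}S\ge-o(\epsilon r)$. Under $\tilde\mu^{\otimes r}$, we have $\rho_i\to\mathbf 1\{i\ge h_0\}$ in probability. The functions $\rho\mapsto\log(1+\rho\xi_i^\ell)$ are uniformly Lipschitz on $[0,1]$, so
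$$\frac1r\mathbb E_{\tilde\mu^{\otimes r}}S\ge\sum_{i=h_0+1}^k(\tilde D_i-\tilde D_{i-1})-o(1)=D_k-R-\delta^2-o(1).$$
Substituting in (9) yields
$$\mathrm{MG}_k\le\epsilon r\,(t^2\beta+\delta^2+o(1))\le(C\delta+o(1))u,$$
where $C$ does not depend on $\delta$.

*The other levels.* By (1), the same bound holds after level $k$, and the gaps before level $j$ are $o(u)$. At levels $j\le i<k$, step $j$ is locked, so (2) gives $\mathrm{MG}_i=(1+o(1))u$. Step $j$ cannot be locked after level $k$, since (2) would contradict our bound when $C\delta<1$. Hence $\|\Phi(q)/u-y_j^-\|\le C\delta+o(1)$. Both $u$ and $D_{\rm KL}(q\|U_T)$ are $O(\epsilon r)=o(1)$. Taking $\delta$ small and then $r$ large proves the claim. □

### A.3 Errors That Are Preserved

**Parameters.** Fix an active step $j$ and a tolerance $0<\tau<1/3$. Choose $s\in(0,1)$ with $\Delta=A_j-(1+s)A_{j-1}>0$. For $c\in(0,1)$, let $w_i'$ and $W_i'$ refer to the weaker tilt $(1-c)\theta$. Define
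$$\delta=\tfrac15\big(sD_j-\log\mathbb E_\mu w_{j-1}^{1+s}\big),\qquad D'=-\log\mathbb E_\mu(w_j/w_j')^{1/c}.$$
For fixed $s$ and $c$, Taylor expansion at $\theta=0$ gives
$$D_j=\tfrac12\theta^2A_j+O(\theta^3),\qquad D'=\tfrac12(1-c)\theta^2A_j+O(\theta^3),\qquad \delta=\tfrac1{10}s\Delta\theta^2+O(\theta^3).$$
Choose $c$ small, and then $\theta$ small, so that
$$\delta>0,\qquad D_j-D'\le\tau\delta. \tag{10}$$
Jensen's inequality gives $\log\mathbb E_\mu w_{j-1}^{1+s}\ge sD_{j-1}$. In particular, $D_j-\delta>D_{j-1}$.

We need one more condition on $\theta$. For $x_j,\dots,x_{T-1}\in[0,1]$, let
$$\Psi(x)=\mathbb E_\mu\Big[v(X)\,w_j\prod_{i>j}(1+x_{i-1}\xi_i)\Big].$$
This is the final mean of $v$ for a token that has the tilted law at level $j$ and then follows the kernels $(1+x_{i-1}\xi_i)\kappa_i$. In particular, $\Psi(1,\dots,1)=\theta A_T$. Since $\xi_i=\theta(v_i-v_{i-1})+O(\theta^2)$, we have, uniformly in $x$,
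$$\partial\Psi/\partial x_{i-1}=\theta(A_i-A_{i-1})+O(\theta^2). \tag{11}$$
This derivative is exactly zero at inactive steps. Take $\theta$ small enough that it is bounded below by a positive constant at every active step $i>j$.

**Construction.** Set
$$n=\lceil1/(c\tau)\rceil,\quad m=\lceil r^{5/4}\rceil,\quad N_0=\lceil e^{r(D_j-\delta)}\rceil,\quad N=\lceil e^{mD_j-m^{2/3}}\rceil,\quad \epsilon=r^{-2}.$$
The sequence consists of $n+1$ disjoint groups. The flag has $N_0$ blocks of length $r$, and each of the $n$ gates has $N$ blocks of length $m$. To sample from $q$, draw one of $n+2$ labels.

- **Main**, with probability $\epsilon$. One uniformly chosen flag block has tilt $\theta$. Independently, each gate is empty with probability $1/r$, and otherwise has one uniformly chosen block with tilt $\theta$.
- **Decoy $g$**, with probability $r^{-3}$ for each $1\le g\le n$. Proceed as for the main label, but give the flag block tilt $(1-c)\theta$ and leave gate $g$ empty.
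- **Background**, with the remaining probability, which exceeds $1/2$ for large $r$. No block is tilted.

All unselected blocks are untilted. Write $u=\epsilon r\delta$, and let $\rho_{i,b}$ be the posterior probability, given $\mathbf z_i$, that block $b$ is tilted.

Consider a group of $K$ blocks, exactly one of which is chosen uniformly and tilted. Its density at level $i$ is $K^{-1}\sum_bW_{i,b}$. Applying Jensen's inequality to the untilted blocks bounds its KL divergence from the reference by
$$\mathbb E_\Pi\log(1+W_i/K). \tag{12}$$

**Claim A.3.1 (The error is concentrated at step $j$).** *We have $\mathcal E_j\le(1+o(1))u$, $\sum_{i\ne j}\mathcal E_i=o(u)$, and $D_{\rm KL}(q\|U_T)=o(1)$.*

*Proof.* For the flag under the main label, (12) is $o(r)$ when $i<j$, and $r\delta+o(r)$ when $i=j$. For a gate and $i\le j$, it is at most $m^{2/3}+O(\sqrt m)=o(r)$. Given any label, the divergence from the reference is $O(m)$ at every level. The groups are independent given the label, so convexity yields
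$$D_{\rm KL}(Q_{j-1}\|U_{j-1})=o(u),\qquad D_{\rm KL}(Q_j\|U_j)\le(1+o(1))u,\qquad D_{\rm KL}(q\|U_T)=O(\epsilon m).$$
Here the decoys contribute $O(mr^{-3})=o(u)$. Since $\epsilon m\to0$, inequality (6) leaves only the errors after step $j$ to bound.

In each group of $K$ blocks, list those with $W_{j,b}>r^3K$. If exactly one is listed, estimate its tilt as $\theta$. Estimate all other tilts as zero. By Markov's inequality, some untilted block is listed with probability at most $(n+1)r^{-3}$. By Hoeffding's inequality, a block with tilt $\theta$ is missed with probability $e^{-\Omega(r)}$ in the flag and $e^{-\Omega(m^{1/3})}$ in a gate. Decoys have total probability $nr^{-3}$. The estimator therefore fails with probability $O(r^{-3})$, and Claim A.1.2 bounds the later errors by $O(mr^{-3})=o(u)$. □

Let $\mathbf P'$ be the path law that follows $\mathbf U$ through level $j$ and uses the sampler's kernels afterwards.

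**Claim A.3.2 (The sampler stays near the reference through level $j$).** *We have $\mathrm{TV}(\mathbf P,\mathbf P')=O(\sqrt m\,e^{-\delta r})$.*

*Proof.* For a group of $K$ blocks, every $i<j$, and large $r$,
$$K^{-s}\,\mathbb E_{\mathbf U}W_i^{1+s}\le e^{-4\delta r}. \tag{13}$$
Indeed, $\mathbb E_\mu w_i^{1+s}$ is nondecreasing in $i$. The left side is thus at most $e^{-(5-s)\delta r}$ for the flag and $e^{-5\delta m+m^{2/3}}$ for a gate. By convexity, (13) also holds for $W_i'$, because $w_i'=(1-c)w_i+c$.

Combining (12), (13) and $\log(1+x)\le x^s/s$ gives $D_{\rm KL}(Q_0\|U_0)=O(e^{-4\delta r})$. By Pinsker's inequality, starting the sampler from $U_0$ changes its path law by $O(e^{-2\delta r})$ in total variation.

Next we bound $\mathbb E_{\mathbf Q}\sum_b\rho_{i,b}^2$ for $i<j$. Revealing the label and the set of empty gates can only increase this quantity, by Jensen's inequality. Given that information, the posterior in a nonempty group is $W_{i,b}/\sum_{b'}W_{i,b'}$, with primes on $W$ for a decoy flag. The group contributes
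$$\mathbb E_{\mathbf U}\frac{\sum_bW_{i,b}^2}{K\sum_bW_{i,b}}\le\frac{\mathbb E_{\mathbf U}\max_bW_{i,b}}{K}\le\big(K^{-s}\,\mathbb E_{\mathbf U}W_i^{1+s}\big)^{1/(1+s)}\le e^{-2\delta r}.$$
The background label ensures $U_i\le2Q_i$, so $\mathbb E_{\mathbf U}\sum_b\rho_{i,b}^2=O(e^{-2\delta r})$. By (7) and the chain rule, the KL divergence of $\mathbf U$ from the sampler started at $U_0$, through level $j$, is $O(me^{-2\delta r})$. Pinsker's inequality finishes the proof, since the later kernels agree. □

Call a gate block **complete** if $W_{T,b}\ge N$ and the average of $v$ over its clean tokens is at least $\theta A_T-m^{-1/3}$. Under $\Pi$, a block is complete with probability $1-o(1)$.

**Claim A.3.3 (A doubted block is rarely completed).** *Suppose $D_T>D_j$, and fix $\gamma>0$. For every gate block $b$,*
$$\mathbf P'(\rho_{j,b}\le1-\gamma,\ b\text{ is complete})\le e^{-\Omega(m)}/N.$$

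*Proof.* We omit the index $b$ and call this event $C$. Under any label, the gate is empty with probability at least $1/r$. Bayes' rule therefore gives $\rho_i\le rW_i/N$ at every state and level.

Let $\sigma$ be the first level $i\ge j$ with $W_i\ge N/m^2$. On $C$, we have $\sigma\le T$. For $j\le i<\sigma$, we have $\rho_i\le1/m$. Conditional on the whole past, the block's next transition then has density at most $(1+2/m)^m\le e^2$ relative to the reference.

*Late crossing.* Let $i>j$. If $D_i=D_j$, then $W_i=W_j$ and $\sigma\ne i$. Otherwise put $\bar D=(D_i+D_j)/2$. Summing the density bound over block histories gives
$$\mathbf P'(\sigma=i)\le e^{2T}\,\mathbf U(W_i\ge N/m^2)\le e^{2T}\Big[e^{-m\bar D}+\frac{m^2}{N}\,\Pi(W_i<e^{m\bar D})\Big].$$
The second inequality splits at $e^{m\bar D}$, using Markov's inequality above that value and a change of measure below it. Since $D_j<\bar D<D_i$, Hoeffding's inequality bounds the result by $e^{-\Omega(m)}/N$.

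*Immediate crossing.* Let $\mathbf P''=W_j\mathbf P'$. This is a probability law, and
$$\mathbf P'(C,\ \sigma=j)\le(m^2/N)\,\mathbf P''(C).$$
Under $\mathbf P''$, the block's tokens at level $j$ are independent with the tilted law. At step $i>j$, conditional on the whole past, they move independently with the common kernel $(1+\rho_{i-1}\xi_i)\kappa_i$.

Fix $\beta>0$ and apply Hoeffding's inequality conditionally at each level. With probability $1-e^{-\Omega(m)}$, the block's empirical distribution at level $j$ is within $\beta$ of the tilted law in $\ell_1$, and each later one is within $\beta$ of the kernel applied to its predecessor. Markov kernels contract $\ell_1$. The final average of $v$ is then at most
$$\Psi(\rho_j,\dots,\rho_{T-1})+(T+1)\beta.$$

Let $i$ be the first active step after $j$, which exists because $D_T>D_j$. Posteriors do not change at inactive steps, so $\rho_{i-1}=\rho_j\le1-\gamma$ on $C$. By (11), the value of $\Psi$ then falls below $\theta A_T$ by at least a positive constant. For small fixed $\beta$ and large $r$, this rules out completeness. Hence $\mathbf P''(C)\le e^{-\Omega(m)}$. □

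**Claim A.3.4 (Approaching the upper bound).** *For every active step $j$, the vector $y_j^+$ is approximable.*

*Proof.* We find a set $E$ of clean sequences such that, for large $r$,
$$Q_T(E)\ge(1-o(1))\epsilon,\qquad P_T(E)\le e^{-(1-3\tau)\delta r}. \tag{14}$$
By Claim A.3.2, the second inequality follows if $\mathbf P'(E)\le e^{-(1-2\tau)\delta r+o(r)}$.

Suppose first that $D_T=D_j$, so that $W_T=W_j$. Let $E$ be the event that some flag block has $W_T\ge e^{r(D_j-\tau\delta)}$. It has probability $1-o(1)$ under the main label. Markov's inequality gives $\mathbf P'(E)\le N_0e^{-r(D_j-\tau\delta)}\le2e^{-(1-\tau)\delta r}$.

Now suppose $D_T>D_j$. Let $E$ be the event that every gate contains a complete block. Again it has probability $1-o(1)$ under the main label. At level $j$, define
$$F=\frac1{N_0}\sum_{b\in\text{flag}}W_{j,b},\qquad F'=\frac1{N_0}\sum_{b\in\text{flag}}W'_{j,b},\qquad G_g=\frac1r+\frac{1-1/r}{N}\sum_{b\in\text{gate }g}W_{j,b}.$$
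The posterior odds of the main label against decoy $g$ are $rFG_g/F'$. Let $\mathcal B$ be the event that these odds exceed $1$ for every $g$, and put $\zeta=c\tau\delta$.

On $\mathcal B$, either $F>e^{-\zeta r}F'$, or every $G_g$ exceeds $e^{\zeta r}/r$. The first alternative requires a flag block with $W_j/W_j'>e^{-\zeta r}$. By Markov's inequality with exponent $1/c$ and (10), its probability under $U_j$ is at most
$$N_0\,e^{\zeta r/c}\,e^{-rD'}\le2e^{-(1-2\tau)\delta r}.$$
Under $U_j$, the $G_g$ are independent with mean $1$. The second alternative therefore has probability at most $(re^{-\zeta r})^n\le r^ne^{-\delta r}$.

Outside $\mathcal B$, some label other than the main one has maximal posterior probability, which is at least $\gamma=1/(n+2)$. That label forces some gate to be empty, so all blocks of this gate have $\rho_{j,b}\le1-\gamma$. Summing Claim A.3.3 over the $nN$ gate blocks gives $\mathbf P'(E\setminus\mathcal B)\le e^{-\Omega(m)}$. Since $m/r\to\infty$, this proves (14).

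Apply the Donsker–Varadhan inequality to $t\mathbf 1_E$, where $t=(1-3\tau)\delta r+\log\epsilon$ is positive for large $r$. By (14),
$$\mathrm{MG}_T\ge t\,Q_T(E)-\log(1+\epsilon)\ge(1-3\tau-o(1))u.$$
By (1) and Claim A.3.1, the error $\mathcal E_j$ and every gap $\mathrm{MG}_k$ with $k\ge j$ now lie between $(1-3\tau-o(1))u$ and $(1+o(1))u$. All other entries of $\Phi(q)$ are $o(u)$. Both $u$ and $D_{\rm KL}(q\|U_T)$ tend to zero, and $\tau$ was arbitrary. □

### A.4 Matching the Errors Exactly

**Claim A.4.1 (From approximation to equality).** *Let $\mathsf Y$ be a matrix with $d$ approximable columns, and let $\Lambda$ be a coordinate projection such that $\Lambda\mathsf Y$ is surjective. Let $\mathcal K\subset(0,\infty)^d$ be compact and let $\tau>0$. For all sufficiently large $L$ and every $x\in\mathcal K$, some full-support $q$ on $\mathcal V^L$ satisfies*
$$\Lambda\Phi(q)=\Lambda\mathsf Yx,\qquad \|\Phi(q)-\mathsf Yx\|\le\tau.$$

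*Proof.* The map $\Phi$ is additive over independent factors, because both path laws factorize. It vanishes on uniform laws. By (4), it is continuous on full-support laws of a fixed length.

Let $\mathsf B$ be a right inverse of $\Lambda\mathsf Y$. Choose $0<\beta\le\tau/2$ and $M<\infty$ such that $x+\mathsf Bz\in[0,M]^d$ and $\|\mathsf Y\mathsf Bz\|\le\tau/2$ whenever $x\in\mathcal K$ and $\|z\|\le\beta$.

For a column $y$, take a witness $(q,u)$ of approximability with tolerance $\tau'$. For $t\in[0,M]$, form a product of $\lceil M/u\rceil$ factors. Factor $b$ mixes $q$ with the uniform law, giving $q$ the weight $\min\{1,(t/u-b+1)_+\}$. This product is continuous in $t$. At most one factor is a proper mixture, and it has $\|\Phi\|\le\tau'$ by (1), (6) and convexity. The product's value of $\Phi$ is therefore within $(M+\|y\|+1)\tau'$ of $ty$.

Take $\tau'$ small and multiply these laws over the columns. We obtain a continuous family $q_x$, $x\in[0,M]^d$, of a common length, with $\|\Phi(q_x)-\mathsf Yx\|\le\beta$. For $x\in\mathcal K$, the continuous map
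$$z\longmapsto\Lambda\big[\mathsf Y(x+\mathsf Bz)-\Phi(q_{x+\mathsf Bz})\big]$$
sends the cube $\|z\|\le\beta$ into itself. Brouwer's theorem gives a fixed point $z$. Since $\Lambda\mathsf Y\mathsf Bz=z$, this point satisfies $\Lambda\Phi(q_{x+\mathsf Bz})=\Lambda\mathsf Yx$. Also $\|\Phi(q_{x+\mathsf Bz})-\mathsf Yx\|\le\beta+\tau/2\le\tau$. Appending independent uniform tokens gives every larger length. □

*Proof of Theorem 1.* Part 1 is Claim A.1.1. If no step is active, the uniform law proves part 2. Otherwise let $\mathsf Y$ have columns $y_j^-$ and $y_j^+$ for the active steps $j$. These are approximable by Claims A.2.1 and A.3.4. Give them coefficients $(1-\lambda)a_j$ and $\lambda a_j$. For $\lambda\in[\tau,1-\tau]$, these coefficient vectors $x$ form a compact subset of the positive orthant, and $\mathsf Yx$ has errors $a$ and gaps $g_i(a,\lambda)$.

Fix $k$. If every active $j\le k$ is locked at $k$, let $\Lambda$ select the active errors. Once these are matched, (2) forces the required value of $\mathrm{MG}_k$. Otherwise let $\Lambda$ also select $\mathrm{MG}_k$. For an active $j\le k$ outside $J_k$, the vector $\Lambda(y_j^+-y_j^-)$ is the unit vector of this extra coordinate. In both cases $\Lambda\mathsf Y$ is surjective, and Claim A.4.1 gives the required law. Inactive errors vanish by part 1. Take $L_0$ large enough for all $k$. □

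**Continuous-time noise.** We now take the setting of Corollary 1 of Anonymous (2027), which includes masked and uniform diffusion. Let $\mathsf A$ be a Markov generator on a finite set containing $\mathcal V$. Level $i$ is the state of this chain at time $u_i$, where $\infty=u_0>u_1>\cdots>u_T=0$ and $T\ge2$. Assume that, as $u\to\infty$, the rows $e^{u\mathsf A}(x,\cdot)$ converge to the same terminal law for all $x\in\mathcal V$.

**Corollary 1 (Prescribed gaps under continuous-time corruption).** *In this setting, every full-support distribution that is not a product has $\mathcal E_j>0$ for all $j$. For every $a\in(0,\infty)^T$, every $\lambda_1,\dots,\lambda_T\in(0,1)$, and all sufficiently large $L$, some full-support distribution on $\mathcal V^L$ satisfies (3).*

*Proof of Corollary 1.* Fix a state $y$ of positive terminal mass. It is reachable from every clean symbol.

Suppose $\mathcal E_j=0$, and let $B\supseteq\mathcal V$ be the set of states from which $y$ is reachable. The forward kernel of step $j$ gives $y$ positive probability exactly from states in $B$. Since $q_j(\cdot\mid y,\dots,y)$ is a product, Bayes' rule shows that the restriction of $Q_j$ to $B^L$ is a rank-one tensor. A path leaving $B$ cannot return, so this restriction equals $q\,(e^{u_j\mathsf A_B})^{\otimes L}$, where $\mathsf A_B$ is the $B\times B$ submatrix. The matrix exponential is invertible. Hence $q$ has rank one and is a product.

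Next we show, following Anonymous (2027), that $\nu_i$ is not a function of $Z_k$ when $1\le i<k$. Suppose it were. For a clean symbol $x$ and any state $x'$ reachable from it, the event $\{Z_k=x,\ Z_i=x'\}$ has positive probability. Thus $\nu_i$ is constant on the states reachable from $x$. These sets cover the support of $Z_i$ and all contain $y$, so $\nu_i$ is constant. The clean rows of $e^{u_i\mathsf A}$ then coincide, contradicting invertibility.

It follows that $J_k=\varnothing$ for $k\ge2$ and that all steps $j\ge2$ are active. Since $\nu_0$ is constant and $\nu_1$ is not, step 1 is also active, and $J_1=\{1\}$. Let $\Lambda$ select all coordinates except $\mathrm{MG}_1$. The differences $\Lambda(y_j^+-y_j^-)$ for $j\ge2$ span the remaining gap coordinates, and the vectors $\Lambda y_j^-$ span the error coordinates. Claim A.4.1, with coefficients $(1-\lambda_j)a_j$ and $\lambda_ja_j$, gives (3). □
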